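\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\AS}{\mathcal{A}}

\begin{document}

\title{A Subexponential Algorithm for Totally $\Delta$-modular Integer Programs with Light Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Subexponential Algorithm for Totally $\Delta$-modular Integer Programs}
\institute{}
\maketitle

\begin{abstract}
Integer linear programs whose constraint matrix has all minors bounded by a constant $\Delta$ are conjectured to be solvable in polynomial time. This is known when the number $m$ of constraints is fixed. For unbounded $m$, as far as we know, no algorithm subexponential in the number $n$ of variables has been available, even for $\Delta=3$ and three non-zero entries per row.

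We give a deterministic exact algorithm with the complexity bound $2^{O(s^{1/5} n^{4/5} \log^{6/5} n)}$ times a polynomial in the input size, for fixed $\Delta$ and at most $s$ non-zero entries per row. The bound is subexponential for all $s=o(n/\log^6 n)$. The number of constraints, the columns, the variable bounds and the objective are unrestricted. Dense knapsack constraints of capacity at most $s$ are also allowed. In particular, we obtain subexponential algorithms for the totally $\Delta$-modular weighted set packing, set partitioning and set covering problems.

The main tool applies to every totally $\Delta$-modular program. For fixed $\Delta$ and any $k$, in time $2^{O(k+n k^{-1/4}\log^{5/4} n)}$ times a polynomial, it finds a point of the LP relaxation that has fewer than $k$ fractional coordinates and is at least as good as the integer optimum.
\end{abstract}

\section{Introduction}

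\subsection{Basic Definitions And Notations}

For a matrix $A\in\ZZ^{m\times n}$, we write $A_i$ for its $i$-th row, $A_I$ for the matrix formed by the rows from a set $I$, and $A_{IJ}$ for the restriction of $A_I$ to the columns from a set $J$. A set of row indices is called \emph{independent} if the corresponding rows are linearly independent. The symbol $e_j$ stands for the $j$-th unit vector, and $\supp(x)$ for the set of indices of non-zero coordinates of $x$. A coordinate is \emph{fractional} if it is not an integer. The function $\log$ has base $2$, and $\varphi$ is the bit size of the input.

\begin{definition}
An integer matrix is \emph{totally $\Delta$-modular} if the determinant of each of its square sub-matrices is at most $\Delta$ in absolute value.
\end{definition}

This property is preserved when rows are repeated or negated, and when unit rows are appended. We assume that $\Delta\geq 2$ is an integer known to the algorithm.

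\subsection{Description of Results and Related Work}

Let $A\in\ZZ^{m\times n}$ be totally $\Delta$-modular, and let $b\in\ZZ^m$, $c\in\ZZ^n$ and $u\in\ZZ^n_+$. We study the problem
\begin{gather}
c^\top x\to\max\notag\\
\begin{cases}
Ax\leq b\\
0\leq x\leq u\\
x\in\ZZ^n.
\end{cases}\tag{ILP}\label{ILP}
\end{gather}
For non-negative $A$, $b$ and $c$, it is the \emph{bounded $m$-dimensional knapsack problem} ($m$-BKP).

D.~Gribanov \cite{GRIB} gave an FPTAS for the $m$-BKP whose complexity is linear in $\Delta$, together with an exact algorithm based on the proximity theorem of \cite{EW}. In terms of the largest entry of $A$, much faster exact algorithms for fixed $m$ were found recently in \cite{CMZ}. All these bounds are at least exponential in $m$. The motivation discussed in \cite{GRIB} comes from problems in which $m$ is unbounded, such as the Maximum Independent Set problem on graphs with few disjoint odd cycles. This is the case that we consider.

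For unbounded $m$, polynomial-time solvability of \ref{ILP} for every fixed $\Delta$ is a well-known conjecture. It is proved for $\Delta=2$ in \cite{AWZ}, and for matrices with at most two non-zero entries per row in \cite{FJWY}. The latter result is extended in \cite{KOBER} to allow a constant number of additional rows and columns. Transposed network matrices with a constant number of additional rows and columns are treated in \cite{APRILE}. For the strictly $\Delta$-modular case with small $\Delta$ see \cite{NNSZ}, and for particular combinatorial problems see \cite{COMBOPT}. Outside such special classes, the best bounds that we know are those for arbitrary integer programs: $(\log n)^{O(n)}\cdot\poly(\varphi)$ from \cite{RR}, and $2^{O(n)}\cdot\poly(\varphi)$ from the recent preprint \cite{SINGLE}.

If the minors are not bounded, then an algorithm with the complexity $2^{o(n)}\cdot\poly(\varphi)$ would contradict the Exponential Time Hypothesis, already for two non-zero entries per row \cite{IPZ}. We show that bounded minors do lead to subexponential algorithms, under a weak restriction on individual constraints.

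\begin{definition}
A vector $z\in\ZZ^n$ is \emph{$s$-light} if $|\supp(A_i)\cap\supp(z)|\leq s$ for every row $A_i$.
\end{definition}

All feasible solutions are $s$-light if each constraint $A_i x\leq b_i$ either has at most $s$ non-zero coefficients, or satisfies $A_i\geq 0$ and $b_i\leq s$. We call such constraints $s$-light as well. Our main result is the following.

\begin{theorem}\label{main_th}
Let $1\leq s\leq n$. There is a deterministic algorithm with the complexity bound
$$
2^{O\left((\Delta\log(n\Delta))^{6/5}\cdot\log\Delta\,\cdot\, s^{1/5}\, n^{4/5}\right)}\cdot\poly(\varphi)
$$
that returns either a feasible solution of \ref{ILP} or nothing. If the problem is feasible and all its optimal solutions are $s$-light, then the algorithm returns an optimal solution.
\end{theorem}

\begin{corollary}\label{main_cor}
Let $\Delta$ be fixed and let $m$ be arbitrary.
\begin{enumerate}
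\item The problem \ref{ILP} with $s$-light constraints can be solved in time
$$
2^{O(s^{1/5}\,n^{4/5}\log^{6/5}n)}\cdot\poly(\varphi).
$$
The exponent is $o(n)$ for $s=o(n/\log^6 n)$. In particular, this applies to the $m$-BKP with capacities at most $s$.
\item Consider $n$ sets with a totally $\Delta$-modular incidence matrix. The weighted set packing and set partitioning problems can be solved in time $2^{O(n^{4/5}\log^{6/5}n)}\cdot\poly(\varphi)$. The weighted set covering problem can be solved in time $2^{O(n^{5/6}\log^2 n)}\cdot\poly(\varphi)$.
\end{enumerate}
\end{corollary}

The bound of Theorem \ref{main_th} remains subexponential for polynomially growing minors, namely when $\Delta^6 s\leq n^{1-\delta}$ for a constant $\delta>0$.

In Section \ref{main_sec} we derive Theorem \ref{main_th} and Corollary \ref{main_cor} from the next theorem, which has no lightness assumption.

\begin{theorem}\label{frac_th}
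Let $k\geq 1$ be an integer. There is a deterministic algorithm with the complexity bound
$$
2^{O\left(k\;+\;\Delta^{3/2}\log\Delta\,\cdot\,\log^{5/4}(n\Delta)\,\cdot\, n/k^{1/4}\right)}\cdot\poly(\varphi)
$$
that either correctly reports that \ref{ILP} is infeasible, or returns a feasible point $y$ of its LP relaxation such that
\begin{enumerate}
\item $y$ has fewer than $k$ fractional coordinates;
\item $c^\top y\geq c^\top z$ for every feasible solution $z$ of \ref{ILP}.
\end{enumerate}
If $y\notin\ZZ^n$, the algorithm also returns a square sub-matrix $A_{XY}$ of order less than $k$ with $|\det A_{XY}|\geq 2$.
\end{theorem}

Theorem \ref{frac_th} is proved in Section \ref{frac_sec}. It solves \ref{ILP} exactly whenever all minors of order less than $k$ belong to $\{0,\pm1\}$. For the knapsack problem we can always pass from $y$ to $\lfloor y\rfloor$, which gives the following statement.

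\begin{corollary}
For every totally $\Delta$-modular $m$-BKP, a feasible solution with an additive error at most $k\cdot\|c\|_\infty$ can be found within the complexity bound of Theorem \ref{frac_th}.
\end{corollary}

Thus, for fixed $\Delta$, an additive error of $\|c\|_\infty\cdot\log^6 n$ can be reached in time $2^{o(n)}\cdot\poly(\varphi)$ without any restriction on the constraints.

\begin{remark}[Why are all minors bounded?]
In \cite{GRIB} only the rank-order minors of $A$ are bounded. For unbounded $m$, this does not restrict the knapsack problem. Indeed, any matrix $A$ can be replaced by the unimodular matrix $\left(\begin{smallmatrix}I&0\\A&I\end{smallmatrix}\right)$, where the new rows repeat the bounds $x\leq u$ and the new items have zero cost. Our assumption bounds the rank-order minors of the standard-form matrix $(A\;I)$.
\end{remark}

\begin{remark}[The method and its sources]
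The proof of Theorem \ref{frac_th} has two parts. First, we guess the slacks of some constraints at an optimal solution, until the LP relaxation has a good point that is far from all remaining constraints. The constraints are chosen by LP duality in such a way that almost all guessed slacks are zero. Second, we use this point to repair the small violations that arise during rounding. The rounding can get stuck only on a small set of rows that generates a proper sublattice, and this happens at most $\log\Delta$ times. Neither the decomposition of regular matroids nor graph minor theory is used.

Several ingredients have predecessors. A dichotomy between rounding in the interior and branching near the boundary is used for fixed $m$ in \cite{CMZ}, and guessing is used in \cite{DER} to move a solution deep inside a convex body. Guessing variables within the proximity bound of \cite{COOK} is a standard step, see \cite{FJWY,KOBER}. The recursion of Section \ref{main_sec} is a matrix analogue of the removal of short odd cycles in \cite{BOCK}. Measuring the progress of a random rounding by a quadratic potential is common in discrepancy theory, see \cite{LM}.
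\end{remark}

We will use two known results. The first one is due to \cite{COOK}.

\begin{lemma}\label{cook_lm}
Let \ref{ILP} be feasible and let $x^*$ be an optimal solution of its LP relaxation. Then \ref{ILP} has an optimal solution $z$ with $\|z-x^*\|_\infty\leq n\Delta$.
\end{lemma}

By \cite[Theorem 2]{LPSX}, an integer matrix with $n$ rows, of rank $n$ and with all $n\times n$ minors at most $\Delta$ in absolute value has at most $(n^2+n)\Delta^2/2$ non-zero columns that are distinct up to sign. Applying this to $(A^\top\;I)$, we get the second result.

\begin{lemma}\label{rows_lm}
A totally $\Delta$-modular matrix with $n$ columns has at most $(n^2+n)\Delta^2+1$ distinct rows.
\end{lemma}

\section{Proof of Theorem \ref{main_th}}\label{main_sec}

\subsection{Halving the Largest Minor}

Let $D(A)$ be the largest absolute value of a minor of $A$. We count the empty minor, which equals $1$, so $1\leq D(A)\leq\Delta$.

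\begin{lemma}\label{halving_lm}
Let $|\det A_{XY}|\geq2$ and $J=\bigcup_{i\in X}\supp(A_i)$. Let $A'$ be obtained from $A$ by deleting the columns from $J$. Then $D(A')\leq D(A)/2$.
\end{lemma}
\begin{proof}
Since $A_{XY}$ is non-degenerate, we have $Y\subseteq J$. Let $A_{X'Y'}$ be a non-degenerate, possibly empty, sub-matrix of $A'$. The rows from $X$ vanish on $Y'$, so $X'\cap X=\emptyset$. The sub-matrix with the rows $X\cup X'$ and the columns $Y\cup Y'$ is block triangular. Hence $|\det A_{XY}|\cdot|\det A_{X'Y'}|\leq D(A)$. \qed
\end{proof}

\subsection{The Recursive Algorithm}

Put
$$
k=\left\lceil (\Delta^{3/2}n/s)^{4/5}\cdot\log^{1/5}(n\Delta)\right\rceil .
$$
The same values of $k$, $s$ and $\Delta$ are used in all recursive calls. An instance without variables is solved directly.

\begin{algorithm}[H]
\caption{The exact algorithm}
\begin{algorithmic}[1]
\STATE apply the algorithm of Theorem \ref{frac_th};
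\STATE {\bf if} it reports infeasibility, {\bf return} nothing;
\STATE {\bf if} it returns an integer point $y$, {\bf return} $y$;
\STATE let $A_{XY}$ be the returned sub-matrix and $J:=\bigcup_{i\in X}\supp(A_i)$;
\STATE compute an optimal solution $x^*$ of the LP relaxation;
\FORALL{$v\in\ZZ^J$ with $0\leq v\leq u_J$, $\|v-x^*_J\|_\infty\leq n\Delta$ and $|\supp(v)|\leq ks$}
\STATE substitute $x_J:=v$ and solve the remaining problem recursively;
\ENDFOR
\RETURN the best solution found, if there is one.
\end{algorithmic}
\end{algorithm}

Every returned point is feasible. Suppose that the problem is feasible and that all its optimal solutions are $s$-light. We show by induction on $D(A)$ that the returned point is optimal.

A point returned in Line 3 is optimal by Theorem \ref{frac_th}. Otherwise, take an optimal solution $z$ given by Lemma \ref{cook_lm}. Since $z$ is $s$-light and $|X|<k$, the vector $v=z_J$ occurs in Line 6. Each optimal solution of the corresponding sub-problem, extended by $v$, is optimal for the current problem. Therefore all optimal solutions of this sub-problem are $s$-light. By Lemma \ref{halving_lm}, the induction hypothesis applies to it.

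By the same lemma, the depth of the recursion is at most $\log\Delta$. Line 6 enumerates at most $(n(2n\Delta+1)+1)^{ks}$ vectors. So the number of calls is $2^{O(ks\cdot\log(n\Delta)\cdot\log\Delta)}$. For our choice of $k$, both this exponent and the exponent in Theorem \ref{frac_th} are
$$
O\left((\Delta\log(n\Delta))^{6/5}\cdot\log\Delta\cdot s^{1/5}\,n^{4/5}\right).
$$
This proves Theorem \ref{main_th}.

\subsection{Proof of Corollary \ref{main_cor}}

The first statement follows directly from Theorem \ref{main_th}. In the set packing and set partitioning problems every feasible solution is $1$-light, so we can take $s=1$.

Consider the set covering problem $\min\{c^\top x\colon Ax\geq\mathbf 1,\ x\in\{0,1\}^n\}$. After replacing $c_j$ by $2^nc_j+2^{j-1}$, we can assume that its optimal solution $z$, if there is one, is unique. After deleting repeated rows, we have $m=O(n^2)$ by Lemma \ref{rows_lm}.

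Put $s=\lceil n^{1/6}\rceil$ and $t=\lceil (n/s)\ln(2m)\rceil$. Call a row $A_i$ \emph{heavy} if $A_iz>s$. Take $t$ independent uniform samples from $\supp(z)$. They miss the support of a given heavy row with probability at most $(1-s/n)^t\leq 1/(2m)$. Hence some set $S\subseteq\supp(z)$ with $|S|\leq t$ covers all heavy rows.

For every set $S$ of at most $t$ variables, we put $x_S=\mathbf 1$, delete the covered rows and apply Theorem \ref{main_th}. We return the best cover found. For the right set $S$, the remaining problem has a unique optimal solution. It is the restriction of $z$, and it is $s$-light. The exponent in the total complexity is $O(t\log n+s^{1/5}n^{4/5}\log^{6/5}n)=O(n^{5/6}\log^2n)$.

\section{Proof of Theorem \ref{frac_th}}\label{frac_sec}

\subsection{Preprocessing, Basic Points and Indices}

We solve the LP relaxation and use Lemma \ref{cook_lm} to restrict every variable to an interval with integer endpoints and of length at most $2n\Delta$. This does not change the integer optimum. If some $b_i$ exceeds the maximum of $A_ix$ over the resulting box, we decrease it to this maximum. Among constraints with the same left-hand side, we keep only the strongest one.

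Write the resulting system, including the bounds on the variables, as
$$
P=\{x\in\RR^n\colon Mx\leq d\}.
$$
If the relaxation or the polytope $P$ is empty, we report infeasibility. The matrix $M$ is totally $\Delta$-modular and contains all the rows $\pm e_j^\top$. The vector $d$ is integer. By Lemma \ref{rows_lm}, the number $N$ of rows of $M$ is $O(n^2\Delta^2)$. For $x\in P$, each \emph{slack} $d_i-M_ix$ lies between $0$ and
$$
R:=2n^2\Delta^2.
$$

\begin{definition}
For $y\in\RR^n$, put $T(y)=\{i\colon M_iy\in\ZZ\}$. The point $y$ is \emph{basic} if $\rank M_{T(y)}=n$.
\end{definition}

Every vertex of a polytope that is defined by rows of $M$ and integer right-hand sides is basic. By Cramer's rule, the coordinates of a basic point have a common denominator that is at most $\Delta$. Hence, for basic points $y$ and $y'$, the following holds.
\begin{itemize}
\item[(B1)] If $i\notin T(y)$, then the distance from $M_iy$ to $\ZZ$ is at least $1/\Delta$.
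\item[(B2)] For each $j$, either $y'_j=y_j$ or $|y'_j-y_j|\geq 1/\Delta^2$.
\end{itemize}

For an independent set $E$ of rows of $M$, let $\ind(E)$ be the order of the group $\ZZ^E/M_E\ZZ^n$. In particular, $\ind(\emptyset)=1$.

\begin{lemma}\label{index_lm}
Let $E\subseteq E'$ be independent. Then $\ind(E)\leq\ind(E')\leq\Delta$.

Suppose additionally that a point $y$ satisfies $M_Ey\in M_E\ZZ^n$ and $M_{E'}y\in\ZZ^{E'}$, and that $y_j\notin\ZZ$ for some $j$ such that $e_j^\top$ lies in the row space of $M_{E'}$. Then $\ind(E')\geq 2\ind(E)$.
\end{lemma}
\begin{proof}
Deleting the coordinates from $E'\setminus E$ induces a surjective homomorphism $\ZZ^{E'}/M_{E'}\ZZ^n\to\ZZ^E/M_E\ZZ^n$. So $\ind(E)$ divides $\ind(E')$. Extending $E'$ to an independent set $B$ of size $n$, we get $\ind(E')\leq\ind(B)=|\det M_B|\leq\Delta$.

Under the additional assumption, the class of $M_{E'}y$ belongs to the kernel of this homomorphism. The class is non-zero, because $M_{E'}y=M_{E'}z$ for $z\in\ZZ^n$ would imply $y_j=z_j\in\ZZ$. \qed
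\end{proof}

\subsection{Finding a Central Point}

Fix an integer target value $\tau$ and a rational parameter $\theta\in(0,1]$.

\begin{definition}
A \emph{state} consists of an independent set $E$ and an affine space $\AS=\{x\colon M_Ex=\beta\}$, where $\beta\in\ZZ^E$. The state is \emph{admissible} if $\AS\cap\ZZ^n\neq\emptyset$ and the polytope
$$
Q=\{x\in P\cap\AS\colon c^\top x\geq\tau\}
$$
is non-empty. A row of $M$ is \emph{free} if it does not belong to the row space of $M_E$. A point $x\in Q$ is \emph{central} if $d_i-M_ix\geq\theta$ for all free rows.
\end{definition}

Admissibility can be tested in polynomial time, by the Hermite normal form and linear programming \cite{SCHR}. The next lemma shows that, in the absence of a central point, we can name constraints whose slacks are small on average.

\begin{lemma}\label{center_lm}
Given an admissible state with $|E|<n$, we can find in polynomial time either a central point, or a list $i_1,\dots,i_p$ of free rows with the following properties.
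\begin{enumerate}
\item For each $r\leq p$, adding the rows $i_1,\dots,i_r$ to $M_E$ increases its rank by at least $r/2$.
\item For each $z\in Q$, there is $r\leq p$ such that $\sum_{l=1}^r(d_{i_l}-M_{i_l}z)<\theta r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the linear program
$$
\mu^*=\max\{\mu\colon x\in\AS,\ \ c^\top x\geq\tau,\ \ M_ix+\mu\leq d_i\text{ for all free rows } i\}.
$$
It is feasible because $Q\neq\emptyset$. It is bounded because the rows $e_j^\top$ and $-e_j^\top$ are free for some $j$. The rows that are not free are constant on $\AS$, so their constraints hold on all of $\AS$. Thus, if $\mu^*\geq\theta$, an optimal $x$ is central.

Let $\mu^*<\theta$. An optimal basic dual solution gives a multiplier $w_0\geq0$ and multipliers $w_i\geq0$ for the free rows, such that $\sum_{i\text{ free}} w_i=1$ and
\begin{equation}\label{dual_eq}
w_0\,(c^\top x-\tau)+\sum_{i\text{ free}} w_i\,(d_i-M_ix)=\mu^*\quad\text{for all }x\in\AS.
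\end{equation}
Since the solution is basic, the vectors $(M_i,1)$ for the free rows with $w_i>0$, together with the vectors $(M_i,0)$ for $i\in E$, are linearly independent. List these free rows so that $w_{i_1}\geq\dots\geq w_{i_p}>0$. Any $r$ of them increase the rank of $M_E$ by at least $r-1$. They also increase it by at least $1$, because they are free. This proves the first property.

Let $z\in Q$, put $S_r=\sum_{l\leq r}(d_{i_l}-M_{i_l}z)$, and set $w_{i_{p+1}}=0$. If $S_r\geq\theta r$ for all $r$, then \eqref{dual_eq} gives
$$
\mu^*\geq\sum_{r=1}^p(w_{i_r}-w_{i_{r+1}})\,S_r\geq\theta\sum_{r=1}^p(w_{i_r}-w_{i_{r+1}})\,r=\theta,
$$
which is a contradiction. \qed
\end{proof}

\subsection{Rounding with a Central Point}

From now on, we assume that
\begin{equation}\label{theta_eq}
k\geq 128\,\Delta^6\ln(2N)/\theta^4.
\end{equation}

\begin{lemma}\label{round_lm}
Given an admissible state and a central point $x$, we can find one of the following objects in time $2^k$ times a polynomial in $\Delta$, $k$ and the size of the data:
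\begin{enumerate}
\item a basic point $y\in Q$ with fewer than $k$ fractional coordinates;
\item a set $X$ of at most $\theta n$ rows, disjoint from $E$, such that $E\cup X$ is independent and $\ind(E\cup X)\geq2\ind(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in the polytope
$$
P'=\{y\in P\cap\AS\colon \lceil x_j\rceil-2\leq y_j\leq\lfloor x_j\rfloor+2\text{ for all }j\}.
$$
It has the form $\{y\in\AS\colon My\leq d'\}$ with an integer vector $d'$. We still have $d'_i-M_ix\geq\theta$ for all free rows. Moreover, $\|y-x\|_\infty\leq2$ for all $y\in P'$.

\smallskip
\emph{Step 1: the potential.} Let $y^0$ be a vertex of $P'$ that maximizes $c^\top y$. If $c^\top y^0>c^\top x$, put
$$
\ell(y)=\frac{c^\top(y-x)}{c^\top(y^0-x)}.
$$
Otherwise $c^\top y$ is constant on $P'$, since $x$ lies in the relative interior of $P'$, and we put $\ell\equiv1$. In both cases $\ell$ is affine, $\ell(x)\geq0$, $\ell(y^0)=1$, and $\ell\leq1$ on $P'$. Every point $y\in P'$ with $\ell(y)>0$ belongs to $Q$.

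Define
$$
h(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t),\qquad\psi(y)=\sum_{j=1}^nh(y_j).
$$
Then $0\leq\psi\leq n$. Starting from $y^0$, we maintain a basic point $y\in P'$ with $\ell(y)>0$. Each iteration either finds one of the two objects, or decreases the ratio $\psi(y)/\ell(y)$ by at least
$$
\alpha:=\frac{\theta^2}{4n\Delta^3}.
$$
The ratio is non-negative, and initially it is at most $n$. So there are at most $n/\alpha+1$ iterations, which is polynomial by \eqref{theta_eq}.

Consider one iteration. Let $T=T(y)$, and let $Y$ be the set of indices of the fractional coordinates of $y$. Note that $E\subseteq T$. If $|Y|<k$, we return $y$. Otherwise, we choose $H\subseteq Y$ with $|H|=k$. In particular, $k\leq n$.

\smallskip
\emph{Step 2: a small set of rows, or many directions.} For each $j\in H$, we solve the dual pair of linear programs
\begin{align*}
\nu_j&=\max\{g_j\colon M_Eg=0,\ |M_ig|\leq1\text{ for }i\in T\}\\
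&=\min\Bigl\{\sum_{i\in T\setminus E}|\lambda_i|\colon\sum_{i\in T}\lambda_iM_i=e_j^\top\Bigr\}.
\end{align*}
The value $\nu_j$ is finite because $\rank M_T=n$. Take an optimal basic solution $\lambda$ and put $X=\supp(\lambda)\setminus E$, so that $E\cup X$ is independent. By Cramer's rule, each non-zero $\lambda_i$ is at least $1/\Delta$ in absolute value. Hence $|X|\leq\Delta\nu_j$. Since $y\in\AS$ and $\AS$ contains an integer point, Lemma \ref{index_lm} gives $\ind(E\cup X)\geq2\ind(E)$. If $\nu_j\leq\theta n/\Delta$, we return $X$.

In the remaining case, we divide the optimal solutions of the maximization problems by $\nu_j$. This gives vectors $g^j$, for $j\in H$, such that
\begin{equation}\label{dir_eq}
g^j_j=1,\qquad M_Eg^j=0,\qquad|M_ig^j|\leq\frac{\Delta}{\theta n}\quad\text{for }i\in T.
\end{equation}

\smallskip
\emph{Step 3: combining the directions.} For $\sigma\in\{-1,1\}^H$, put
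$$
g=\sum_{j\in H}\sigma_jg^j,\qquad\eta=\frac1\theta\max_{i\in T}|M_ig|.
$$
Let $\sigma$ be uniformly random. By \eqref{dir_eq}, we have $\EE\|g_H\|_1\geq\EE\sum_{j\in H}\sigma_jg_j=k$. For any vectors $a^1,\dots,a^N$, the maximal inequality for sub-Gaussian variables \cite[Section 2.5]{BLM} states that
$$
\EE\max_i|\sigma^\top a^i|\leq\sqrt{2\ln(2N)}\cdot\max_i\|a^i\|_2 .
$$
Together with \eqref{dir_eq} and \eqref{theta_eq}, it gives
$$
4n\cdot\EE\eta\leq\frac{4\Delta}{\theta^2}\sqrt{2k\ln(2N)}\leq\frac{k}{2\Delta^2}.
$$
Since $k\geq2\Delta^2$, some $\sigma$ satisfies
\begin{equation}\label{gain_eq}
\|g_H\|_1/\Delta^2\geq4n\eta+1.
\end{equation}
We find it by trying all $2^k$ sign vectors, and fix the corresponding $g$ and $\eta$. By \eqref{dir_eq} and $k\leq n$, we have $\eta\leq\Delta/\theta^2$, and so
\begin{equation}\label{small_eq}
\alpha\eta\leq\frac{1}{4n\Delta^2}.
\end{equation}

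\smallskip
\emph{Step 4: two feasible moves.} A move along $\pm g$ can violate the constraints that are tight at $y$. We repair this by also moving towards the central point:
$$
y^\pm=y+\alpha\eta\,(x-y)\pm\alpha g.
$$
Let us check that $y^\pm\in P'$. Both points lie in $\AS$, so only the free rows matter. For a free row $i\in T$, we have
$$
d'_i-M_iy^\pm\geq(1-\alpha\eta)(d'_i-M_iy)+\alpha\eta\theta-\alpha|M_ig|\geq0.
$$
By Cramer's rule, every row of $M$ is a combination of $n$ rows from $T$ with coefficients at most $\Delta$ in absolute value. Hence $|M_ig|\leq n\Delta\eta$ for all $i$. Also $|M_i(x-y)|\leq2n\Delta$. Using \eqref{small_eq}, we get
\begin{equation}\label{shift_eq}
|M_i(y^\pm-y)|\leq3n\Delta\cdot\alpha\eta<1/\Delta\quad\text{for all }i.
\end{equation}
By (B1), the constraints with $i\notin T$ are satisfied as well.

\smallskip
\emph{Step 5: returning to basic points.} Write $y^+$ as a convex combination of at most $n+1$ vertices of the polytope $\{v\in P'\colon\lfloor y^+\rfloor\leq v\leq\lceil y^+\rceil\}$, and do the same for $y^-$. This takes polynomial time \cite[Chapter 14]{SCHR}, and all these vertices are basic. For the analysis, let $y'$ be the following random point: choose one of the two signs uniformly, and then choose a vertex with the probability equal to its coefficient. Then
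$$
\EE y'=y+\alpha\eta\,(x-y).
$$

Let $j\notin Y$. The row $e_j^\top$ belongs to $T$, so $|g_j|\leq\eta$ and $|y^\pm_j-y_j|\leq3\alpha\eta<1$. Thus the integer $y_j$ is an endpoint of the interval $[\lfloor y^\pm_j\rfloor,\lceil y^\pm_j\rceil]$. For a fixed choice of the sign, all possible values of $y'_j$ therefore lie on one side of $y_j$. Consequently,
\begin{equation}\label{int_eq}
\EE h(y'_j)\leq\EE|y'_j-y_j|=\frac{|y^+_j-y_j|+|y^-_j-y_j|}2\leq3\alpha\eta.
\end{equation}

Let $j\in Y$. By (B1) and \eqref{shift_eq}, the value $y'_j$ always belongs to $[\lfloor y_j\rfloor,\lceil y_j\rceil]$. On this interval,
$$
h(y'_j)=h(y_j)+h'(y_j)(y'_j-y_j)-(y'_j-y_j)^2,\qquad|h'(y_j)|\leq1.
$$
By (B2), the quadratic term has a linear lower bound:
$$
\EE(y'_j-y_j)^2\geq\frac{\EE|y'_j-y_j|}{\Delta^2}\geq\frac{|y^+_j-y_j|+|y^-_j-y_j|}{2\Delta^2}\geq\frac{\alpha|g_j|}{\Delta^2}.
$$
Hence
\begin{equation}\label{frac_eq}
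\EE h(y'_j)\leq h(y_j)+2\alpha\eta-\alpha|g_j|/\Delta^2.
\end{equation}

We sum \eqref{int_eq} and \eqref{frac_eq} over all coordinates. Using \eqref{gain_eq} and $\psi(y)\leq n$, we obtain
\begin{multline*}
\EE\psi(y')\leq\psi(y)+3n\alpha\eta-\alpha\|g_H\|_1/\Delta^2\leq\\
\leq\psi(y)-n\alpha\eta-\alpha\leq(1-\alpha\eta)(\psi(y)-\alpha).
\end{multline*}
On the other hand,
$$
\EE\max\{\ell(y'),0\}\geq\ell(\EE y')\geq(1-\alpha\eta)\,\ell(y)>0.
$$
Since $\psi\geq0$, one of the at most $2n+2$ possible values of $y'$ satisfies $\ell(y')>0$ and
$$
\frac{\psi(y')}{\ell(y')}\leq\frac{\psi(y)-\alpha}{\ell(y)}\leq\frac{\psi(y)}{\ell(y)}-\alpha.
$$
We find it by inspection and use it as the next point $y$. All points $y$ are basic points of $P$, so their sizes remain polynomial. \qed
\end{proof}

\subsection{Putting Things Together}

Put
$$
q=\left\lfloor\left(\frac{k}{128\,\Delta^6\lceil\ln(2N)\rceil}\right)^{1/4}\right\rfloor.
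$$
If $q=0$, we solve \ref{ILP} exactly by enumerating the at most $(2n\Delta+1)^n$ integer points of the box. In this case $k=O(\Delta^6\log(n\Delta))$, so the enumeration fits the bound of Theorem \ref{frac_th}. Otherwise, we put $\theta=1/q$. Then \eqref{theta_eq} holds, and
\begin{equation}\label{theta_bound}
\theta=O\left(\Delta^{3/2}\log^{1/4}(n\Delta)/k^{1/4}\right).
\end{equation}

The next algorithm receives a target $\tau$ and a string from $\{0,1,\dots,R\}^{2n}$. To \emph{read the slack} of a row $i$ means to take the next unused entry of the string, which we denote by $t_i$. To \emph{fix} this row means to add it to $E$ and to add the equation $M_ix=d_i-t_i$ to the description of $\AS$. The algorithm fails if it runs out of the string, or out of the list in Line 7.

\begin{algorithm}[H]
\caption{The search for a given target and a given string}\label{search_alg}
\begin{algorithmic}[1]
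\STATE $E:=\emptyset$, $\AS:=\RR^n$;
\LOOP
\STATE {\bf if} the state is not admissible, {\bf fail};
\STATE {\bf if} $|E|=n$, {\bf return} the only point of $\AS$;
\STATE apply Lemma \ref{center_lm};
\IF{it gives a list $i_1,\dots,i_p$}
\STATE read the slacks of $i_1,i_2,\dots$ up to the first $r$ with $t_{i_1}+\dots+t_{i_r}<\theta r$;
\STATE fix a maximal subset of $\{i_1,\dots,i_r\}$ that keeps $E$ independent;
\ELSE
\STATE apply Lemma \ref{round_lm} to the central point;
\STATE {\bf if} it gives a point $y$, {\bf return} $y$;
\STATE otherwise, read the slacks of all rows of the set $X$ and fix these rows;
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Each pass of the loop either stops the algorithm or enlarges $E$. So one run takes time $2^k\cdot\poly(\varphi,\Delta,k)$. For any string, a returned point is a basic point $y\in P$ with $c^\top y\geq\tau$ and with fewer than $k$ fractional coordinates. In Line 4 the point is integer, by admissibility.

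\begin{lemma}\label{string_lm}
Suppose that there is $z\in P\cap\ZZ^n$ with $c^\top z\geq\tau$. Then Algorithm \ref{search_alg} returns a point for some string that has at most $\theta n\,(2+\log\Delta)$ non-zero entries.
\end{lemma}
\begin{proof}
Whenever the algorithm reads the slack of a row $i$, we supply the value $t_i=d_i-M_iz$, which belongs to $\{0,\dots,R\}$. Then $z\in Q$ at all times. So every state is admissible, and the number $r$ in Line 7 exists by Lemma \ref{center_lm}.

In Lines 7 and 8, the algorithm reads $r$ entries and increases $|E|$ by at least $r/2$. In Line 12, it reads $|X|$ entries and increases $|E|$ by $|X|$. Hence it reads at most $2n$ entries in total, and it never fails. We fill the unused part of the string with zeros.

The $r$ entries read in Line 7 are non-negative integers whose sum is less than $\theta r$. So at most $2\theta n$ non-zero entries are read in this line during the whole run. By Lemma \ref{index_lm}, the value $\ind(E)$ never decreases and never exceeds $\Delta$. It is at least doubled in Line 12. Hence Line 12 is executed at most $\log\Delta$ times, and each time at most $\theta n$ entries are read. \qed
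\end{proof}

For a given $\tau$, we run Algorithm \ref{search_alg} on all strings with at most $\theta n(2+\log\Delta)$ non-zero entries. By \eqref{theta_bound}, their number is at most
$$
(2nR+1)^{\theta n(2+\log\Delta)}=2^{O\left(\Delta^{3/2}\log\Delta\,\cdot\,\log^{5/4}(n\Delta)\,\cdot\, n/k^{1/4}\right)}.
$$
Call $\tau$ \emph{successful} if at least one run returns a point.

If $\lfloor\min_{x\in P}c^\top x\rfloor$ is not successful, then \ref{ILP} is infeasible by Lemma \ref{string_lm}. The value $\lfloor\max_{x\in P}c^\top x\rfloor+1$ is never successful. So, in the remaining case, bisection finds in $\poly(\varphi)$ steps an integer $\tau$ such that $\tau$ is successful and $\tau+1$ is not. This does not require success to be monotone in $\tau$. Let $y$ be a point returned for $\tau$. By Lemma \ref{string_lm}, every $z\in P\cap\ZZ^n$ satisfies $c^\top z\leq\tau\leq c^\top y$. Since the preprocessing preserved the integer optimum, the point $y$ has both properties stated in Theorem \ref{frac_th}.

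Finally, suppose that the set $Y$ of indices of the fractional coordinates of $y$ is non-empty. Since $y$ is basic, the columns of $M_{T(y)}$ with indices in $Y$ are linearly independent. The unit rows that belong to $T(y)$ vanish on $Y$. Hence there is a set $X$ of rows of $A$ such that $A_Xy$ is integer and $A_{XY}$ is square and non-degenerate. It can be found by Gaussian elimination. The vector $A_{XY}\,y_Y$ is integer, while $y_Y$ is not. Therefore $|\det A_{XY}|\geq2$, and the proof of Theorem \ref{frac_th} is complete.

\section*{Conclusion}

We studied totally $\Delta$-modular integer programs with an unbounded number of constraints. For fixed $\Delta$ and $s$-light constraints, we obtained an exact algorithm with the complexity bound
$$
2^{O(s^{1/5}\,n^{4/5}\log^{6/5}n)}\cdot\poly(\varphi),
$$
see Theorem \ref{main_th} and Corollary \ref{main_cor}. For arbitrary constraints, a point with fewer than $k$ fractional coordinates and with a value at least the integer optimum can be found in time
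$$
2^{O(k+n k^{-1/4}\log^{5/4}n)}\cdot\poly(\varphi),
$$
see Theorem \ref{frac_th}.

These results do not settle the polynomial-time conjecture, and we were not able to remove the lightness assumption from Theorem \ref{main_th}. The assumption is used only to guess the variables that occur in the rows of one small sub-matrix. To obtain a $2^{o(n)}\cdot\poly(\varphi)$ algorithm for all totally $\Delta$-modular programs, it remains to handle sub-matrices of polylogarithmic order whose determinant is at least $2$ in absolute value and which meet a row with at least $n/\log^{O(1)}n$ non-zero entries.

\end{document}
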